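\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\VerExp}{\mathsf{VerExp}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}_p}

\title{A Simpler Security Proof for the Verifiable Exponential Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verifiable differential privacy lets the public check a noisy statistic without seeing the data or the noise. Kwon and Fan constructed such a scheme for the median, called $\VerExp$. Their main theorem states that it is perfectly complete, sound, and computationally zero-knowledge. We give a short proof of this theorem for the same scheme under the same assumptions. Our simulator runs the honest protocol on one fixed database, redrawing the coins until the desired output appears. It uses no trapdoor and does not program the random oracle. We also give short proofs of the scheme's privacy and utility bounds. Two of the original claims about the zero-padded lookup table are false as printed; for these we give counterexamples and prove corrected statements.
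\end{abstract}

\section{Introduction}

A statistic released under Differential Privacy (DP)~\cite{DMNS} is random by design, so a reader cannot tell by inspection whether it was sampled or invented. A zero-knowledge proof attached to the release can settle the question. Kwon and Fan~\cite{KF} carried this out for median estimation with the exponential mechanism~\cite{MT}. In their scheme $\VerExp$, each data provider posts a hash commitment, and the analyst proves with a zk-SNARK that the estimate was computed from the committed values.

One feature of the scheme needs care. The random values that hide the records in the commitments are also the coins of the mechanism. The estimate therefore carries information about those values, and the usual hiding property of a commitment does not apply directly.

The proof in~\cite{KF}, the only earlier one we know of, uses two cooperating simulators. The first picks substitute records, recomputes their cumulative weights, solves for a coin that produces the estimate, and programs the random oracle at one point per provider. The second runs the prover on the result. The distinguishing advantage is not bounded there. Moreover, with the zero-padded table the substitute records may give the estimate weight zero, in which case no coin produces it.

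\medskip\noindent\textbf{Our Contributions.}
\begin{enumerate}
\item \textbf{A Simpler Proof of the Main Theorem:} We prove \cite[Theorem~5.1]{KF} with a single simulator, described in one sentence. Its complete analysis needs one short lemma and covers both lookup tables and any number of providers (Theorem~\ref{thm:main}).
\item \textbf{One Argument for Both Tables:} We replace the four privacy and utility proofs of~\cite{KF}, and their four lemmas, by two proofs and one lemma (Theorems~\ref{thm:privacy} and~\ref{thm:utility}). The main theorem does not depend on this part.
\item \textbf{Two Corrections:} For the zero-padded table, the privacy parameter $\delta$ needs an extra factor, and the threshold below which outputs are impossible needs a shift (Remarks~\ref{rem:privacy} and~\ref{rem:utility}).
\end{enumerate}

\subsection{Related Works}

\textbf{Verifiable Differential Privacy} goes back to Narayan et al.~\cite{NFPH}. Biswas and Cormode~\cite{BC} and Bell et al.~\cite{BGKW} certify counting queries with binomial noise, and Meisingseth et al.~\cite{MRS} extend the random variable commitments of~\cite{BGKW} to all efficiently sampleable distributions. Bontekoe et al.~\cite{BAT} treat the local and shuffle models. These works analyze other protocols. The scheme studied here is entirely due to Kwon and Fan~\cite{KF}, as is the idea of simulating it by running the prover on substitute records.

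\medskip\noindent\textbf{Simulation Techniques} used below are standard. Replacing first a proof and then the commitments is the usual hybrid argument for commit-and-prove protocols. Retrying until a random choice matches a target is familiar from Goldreich, Micali and Wigderson~\cite{GMW}. Lemma~\ref{lem:hide} is an identical-until-bad argument in the sense of Bellare and Rogaway~\cite{BR}. What we add is a choice of database that makes these tools sufficient.

\medskip\noindent\textbf{Finite-Precision Differential Privacy} was studied by Balcer and Vadhan~\cite{BV} and, for the exponential mechanism, by Ilvento~\cite{Ilv}. Our privacy proof adapts the bounded-range property of Durfee and Rogers~\cite{DR}. Our utility proof follows the textbook argument~\cite{DRoth}, as does the one in~\cite{KF}.

\subsection{Technique Overview of Our Approach}

If every record equals the largest element of the range, all $n$ candidates have rank zero. The mechanism then outputs each candidate with probability at least $1/(2n)$, so a simulator can reach any estimate by repetition. To analyze it, we fix the estimate in advance and treat its occurrence as an event about the coins. Hash commitments look uniform even together with such an event. Consequently the transcript, given the estimate, looks the same for every database.

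\section{Preliminaries}

\subsection{Notations}

We write $[j]=\{0,\dots,j-1\}$ and identify $\F$ with $[p]$. The range $\R$ is a public list of $n$ distinct integers. A database is a vector $x\in\R^m$, and $x\sim x'$ means that $x$ and $x'$ differ in one record. For a function $w$ on $\R$ and $Y\subseteq\R$, put $w(Y)=\sum_{y\in Y}w(y)$.

The security parameter is $\lambda$. The numbers $m$, $n$ and $\log p$ are polynomially bounded, and $1/p$ is negligible. Adversaries run in non-uniform probabilistic polynomial time (PPT), and $\overset{c}{\approx}$ denotes indistinguishability by such adversaries.

\subsection{Background on Security and Cryptography}

As in~\cite{KF}, we assume a zk-SNARK and a hash function modeled as a random oracle.

\begin{definition}[zk-SNARK]\label{def:snark}
For a circuit $\mathcal{C}$, a witness for a statement $\phi$ is an input on which $\mathcal{C}$ outputs $\phi$. A zk-SNARK has a setup algorithm producing keys $K=(\mathsf{pp},\mathsf{pk},\mathsf{vk})$, a prover, and a verifier, with the following properties.
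\begin{itemize}
\item Completeness: a proof computed honestly from a witness is always accepted.
\item Knowledge soundness: every PPT algorithm that receives $K$ has a PPT extractor with access to its inputs and coins. With all but negligible probability, if the algorithm outputs an accepted pair $(\phi,\pi)$, the extractor outputs a witness for $\phi$.
\item Zero-knowledge: there is a PPT algorithm $\mathsf{S}$ such that $(\phi,K,\pi)\overset{c}{\approx}(\phi,\mathsf{S}(\phi))$ whenever $\phi$ and its witness are efficiently sampled, independently of $K$, and $\pi$ is the honest proof.
\end{itemize}
\end{definition}

The implementation in~\cite{KF} uses Groth's system~\cite{Groth}. We never use succinctness.

\begin{definition}[Random Oracle Model]
The hash $H:\F\times\F\to\F$ is a uniformly random function that all algorithms may query. For $r\in\F^m$ we write $H(x,r)=(H(x_i,r_i))_{i\in[m]}$.
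\end{definition}

By the birthday bound, $H$ is collision resistant.

\begin{remark}
Treating a hash as a random oracle while also evaluating it inside a SNARK circuit, as~\cite{KF} does, is an idealization: succinct arguments for general random-oracle computations do not exist~\cite{BCG}. Our proof uses $H$ only through collision resistance and the negligibility of the difference in Lemma~\ref{lem:hide}. It thus holds word for word for a concrete hash with these two properties, the second being needed only for the sets $E$ that occur in the proof. We do not prove them for any concrete hash.
\end{remark}

\subsection{Background on Privacy}

\begin{definition}[Differential Privacy]
A mechanism with output distribution $P_x$ on database $x$ is $(\varepsilon,\delta)$-DP if $P_x(Y)\le e^{\varepsilon}P_{x'}(Y)+\delta$ for all $x\sim x'$ and $Y\subseteq\R$.
\end{definition}

This implies the computational version used in~\cite{KF}, which considers only efficient tests.

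\section{Security Model}

We keep the model of~\cite{KF}. The $m$ \textbf{Data Providers} are honest and have private channels to the analyst. The \textbf{Data Analyst} learns all their records and coins, and may try to publish a wrong estimate. The \textbf{Verifier} sends no messages, but may try to learn about the records. The \textbf{Bulletin Board} shows everyone the same unalterable posts. The keys are generated honestly.

\section{Verifiable Exponential Mechanism}

We restate $\VerExp$. Its estimate is a deterministic function $F(x,r)$ of the records and the coins, and its circuit computes $\mathcal{C}(x,r)=(F(x,r),H(x,r))$. The range is a further public input, which the Verifier supplies and we suppress.

\subsection{Pipeline}

\textbf{Setup Phase.} The keys $K$ are generated for $\mathcal{C}$.

\noindent\textbf{Commitment Phase.} Provider $i$ draws a uniform $r_i\in\F$ and posts $c_i=H(x_i,r_i)$.

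\noindent\textbf{Proof Generation Phase.} The Analyst receives $(x,r)$ and publishes $(y,c)=\mathcal{C}(x,r)$ with a proof $\pi$ of this statement.

\noindent\textbf{Verification Phase.} The Verifier accepts if the published $c$ agrees with the board and $\pi$ is valid for $(y,c)$.

\subsection{Main Circuit $\mathcal{C}$}

Fix $\varepsilon>0$ and a table length $l\ge1$. Put $a=e^{\varepsilon/2}$ and $k=\lceil 1/(a-1)\rceil$. The lookup table is given by
\[
T[l-1]=k,\qquad T[i]=\lfloor aT[i+1]\rfloor\quad(0\le i<l-1).
\]
For $i\ge l$, the entry $T[i]$ is $k$ in method \textbf{\textit{setk}} and $0$ in method \textbf{\textit{set0}}. The utility, table index and weight of a candidate $y\in\R$ are
\[
u(x,y)=-\bigl|\#\{i:x_i<y\}-\mu\bigr|,\qquad d_x(y)=\OPT(x)-u(x,y),\qquad w_x(y)=T[d_x(y)],
\]
where $\OPT(x)=\max_y u(x,y)$. The center $\mu$ is printed as $(n-1)/2$ in~\cite{KF}, while the median corresponds to $(m-1)/2$. Our proofs hold for both.

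Let $s=w_x(\R)$ be the total weight, called $s_{n-1}$ in~\cite{KF}. Cut $[s]$ into consecutive blocks of lengths $w_x(y)$, in the order of the range. Then $F(x,r)$ is the candidate whose block contains
\[
\rho=\Bigl(\sum\nolimits_i r_i \bmod p\Bigr)\bmod s .
\]
We write $P_x$ for the distribution of $F(x,r)$ under uniform $r$. Kwon and Fan assume $s\ll p$; we need only $s\le p/4$ for every database.

\section{Security and Utility Analysis}

The two lemmas used in this section are proved in Appendix~\ref{app:lemmas}.

\subsection{Security and Privacy Analysis}

\textbf{Security Definitions and Guarantees}

\begin{definition}[Perfect Completeness]
If all parties are honest, the Verifier always accepts.
\end{definition}

\begin{definition}[Negligible Soundness]
For every PPT Analyst, the probability that the Verifier accepts an estimate other than $F(x,r)$ is negligible.
\end{definition}

\begin{definition}[Computational Zero-knowledge]
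Let $\View(x)=(y,c,K,\pi)$ be the transcript of an honest run. There is a PPT algorithm $\Sim$ such that, for every $x$,
\[
\View(x)\overset{c}{\approx}(y,\tilde c,K,\tilde\pi),\qquad\text{where }(\tilde c,\tilde\pi)\leftarrow\Sim(K,y).
\]
\end{definition}

These definitions make explicit two things that the displayed formulas of~\cite{KF} leave implicit. First, cheating means having a wrong estimate accepted. Second, the simulator receives the estimate, as it must, since the distribution of $y$ depends on $x$. The simulators constructed in~\cite{KF} also use $y$ and the keys, and receive the true commitments in addition. Our $\Sim$ produces the board and the Analyst's message jointly, so it serves as both of them.

\begin{theorem}[{\cite[Theorem 5.1]{KF}}]\label{thm:main}
With either table, $\VerExp$ is perfectly complete, has negligible soundness error, and is computationally zero-knowledge.
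\end{theorem}

\begin{proof}
\textbf{Perfect Completeness.} The honest $c$ is the vector on the board, and $(x,r)$ is a witness for $(y,c)$. So both checks pass.

\medskip\noindent\textbf{Negligible Soundness.} Regard the providers and the Analyst as one PPT algorithm. If the Verifier accepts $y'$, then, with all but negligible probability, the extractor returns $(x',r')$ with $F(x',r')=y'$ and $H(x',r')=H(x,r)$. If $y'\ne F(x,r)$, then $(x'_i,r'_i)\ne(x_i,r_i)$ for some $i$, and we have found a collision of $H$.

\medskip\noindent\textbf{Computational Zero-knowledge.} Let $x^*=(\max\R,\dots,\max\R)$. No record of $x^*$ is smaller than any candidate, so all $n$ blocks have length $s/n$. Each value of $\rho$ has at least $\lfloor p/s\rfloor\ge p/(2s)$ preimages in $[p]$. Hence
\begin{equation}\label{eq:flat}
P_{x^*}(y)\ge\frac1{2n}\qquad\text{for all }y\in\R .
\end{equation}
The simulator is as follows.
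\begin{quote}
$\Sim(K,y)$: draw uniform $r\in\F^m$ until $F(x^*,r)=y$, then commit and prove honestly with $(x^*,r)$.
\end{quote}
It gives up after $2n\lambda$ draws, which by~\eqref{eq:flat} happens with probability at most $e^{-\lambda}$.

Fix a distinguisher $D$. Let $f_x(y)$ be the probability that $D$ accepts $\View(x)$ given that the estimate is $y$, with $f_x(y)=0$ if $P_x(y)=0$. Let $g(y)$ be the probability that $D$ accepts $(y,z,\mathsf{S}(y,z))$ for uniform $z\in\F^m$; this involves no database. For any $x$ and $y$, up to negligible errors,
\[
P_x(y)f_x(y)\;\approx\;\Pr\bigl[F(x,r)=y\text{ and }D(y,c,\mathsf{S}(y,c))=1\bigr]\;\approx\;P_x(y)g(y),
\]
where $c=H(x,r)$. The first step is zero-knowledge of the zk-SNARK, applied to the test ``the estimate is $y$ and $D$ accepts''. The second is Lemma~\ref{lem:hide}, with $E=\{r:F(x,r)=y\}$ and $A(\cdot)=D(y,\cdot,\mathsf{S}(y,\cdot))$. Taking the worst pair $(x,y)$ for each $\lambda$ gives one negligible $\nu$ such that
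\begin{equation}\label{eq:key}
P_x(y)\,|f_x(y)-g(y)|\le\nu\qquad\text{for all }x,y .
\end{equation}
For $x^*$, inequalities~\eqref{eq:flat} and~\eqref{eq:key} give $|f_{x^*}(y)-g(y)|\le2n\nu$.

Unless it gives up, $\Sim(K,y)$ yields exactly $\View(x^*)$ conditioned on the estimate $y$, because $F(x^*,r)$ is independent of $K$ and $H$. So the advantage of $D$ is at most
\[
e^{-\lambda}+\sum_{y\in\R}P_x(y)\bigl(|f_x(y)-g(y)|+|g(y)-f_{x^*}(y)|\bigr)\le e^{-\lambda}+3n\nu .\qedhere
\]
\end{proof}

\noindent\textbf{Privacy Guarantees}

\medskip\noindent The privacy proofs in~\cite{KF} take each weight to change by a factor of at most $a$ between adjacent databases. However, $\OPT$ changes too, so a table index can move by $2$. We use instead that all the moves lie in a common interval of length $2$.

\begin{theorem}\label{thm:privacy}
Let $x\sim x'$ have total weights $s$ and $s'$. Let $h$ be the number of candidates that have weight zero under exactly one of $x,x'$. For every $Y\subseteq\R$,
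\[
P_x(Y)\le e^{\varepsilon}P_{x'}(Y)+h\cdot\frac{ak}{s}+\frac{s+s'}{4p}.
\]
Here $h=0$ for \textbf{\textit{setk}}, and $h\le n$ for \textbf{\textit{set0}}.
\end{theorem}

For \textbf{\textit{setk}} this gives the value $\delta=s_{n-1}/(2p)$ of \cite[Theorem~5.3]{KF}, with the data-dependent $s_{n-1}$ read as the larger of the two totals.

\begin{proof}
Write $w,d$ and $w',d'$ for the weights and indices under $x$ and $x'$, and put $\Delta=\OPT(x')-\OPT(x)$. Each utility changes by at most $1$. So $|\Delta|\le1$, and every $d'(y)-d(y)$ lies in $[\Delta-1,\Delta+1]$, an interval containing $0$.

Consecutive positive table entries satisfy $1\le T[i]/T[i+1]\le a$. Thus, where both weights are positive, $w(y)/w'(y)$ lies between $1$ and $a^{d'(y)-d(y)}$. Let $v$ equal $w'$ at the $h$ exceptional candidates and $w$ elsewhere. Then
\begin{equation}\label{eq:window}
a^{\Delta-1}w'(y)\le v(y)\le a^{\Delta+1}w'(y)\qquad\text{for all }y .
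\end{equation}
At an exceptional candidate one index is at least $l$, so the other is at least $l-2$ and $|w(y)-v(y)|\le ak$. With $\alpha=v(Y)/v(\R)$, we get
\[
\frac{w(Y)}{s}-\alpha=\frac1s\sum_{y}\bigl(w(y)-v(y)\bigr)\bigl(\mathbf 1_Y(y)-\alpha\bigr)\le\frac{hak}{s}.
\]
By Lemma~\ref{lem:bias}, $P_x(Y)\le\alpha+hak/s+s/(4p)$. It remains to show $\alpha\le e^{\varepsilon}t+\eta/4$, where $t=P_{x'}(Y)$ and $\eta=s'/p\le1/4$.

Put $\beta=w'(Y)/s'$. From~\eqref{eq:window} we have $v(Y)\,w'(\R\setminus Y)\le e^{\varepsilon}w'(Y)\,v(\R\setminus Y)$, which rearranges to
\begin{equation}\label{eq:odds}
\alpha\le\beta+(e^{\varepsilon}-1)(1-\alpha)\beta .
\end{equation}
Lemma~\ref{lem:bias} gives both $\beta\le t+\eta/4$ and $(1-\eta)\beta\le t$. If $\alpha\ge1/4$, then $(1-\alpha)\beta\le t$, and~\eqref{eq:odds} gives the claim. If $\alpha<1/4$, then $\alpha-\eta/4\le(1-\eta)\alpha\le(1-\eta)e^{\varepsilon}\beta\le e^{\varepsilon}t$.
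\end{proof}

\begin{remark}\label{rem:privacy}
For \textbf{\textit{set0}}, \cite[Theorem~5.2]{KF} claims $\delta=ak/s+s/(2p)$, without the factor $h$. This is false. Take $a=2$ and $l=4$, so that $k=1$ and $T=(8,4,2,1,0,\dots)$. Take $m=n=9$, $\R=[9]$, $\mu=4$, and
\[
x=(0,0,0,0,1,1,1,8,8),\qquad x'=(0,0,0,0,1,1,1,1,8).
\]
The weight vectors are $(0,8,1,\dots,1)$ and $(0,8,0,\dots,0)$, with totals $15$ and $8$. For $Y=\{2,\dots,8\}$ we have $P_{x'}(Y)=0$ and $P_x(Y)=7/15+O(1/p)$. The claimed $\delta$ is at most $1/4+O(1/p)$, whichever total is used. Here $7/15=hk/s$, so Theorem~\ref{thm:privacy} is tight in this example up to the factor $a$.
\end{remark}

\subsection{Utility Analysis}

Let $\R_{\OPT}$ be the set of candidates with utility $\OPT(x)$. The following inequality is that of \cite[Theorems~5.4 and~5.5]{KF}, whose proofs write $N$ for $T[0]$.

\begin{theorem}\label{thm:utility}
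With either table, for every database $x$ and real $\gamma$,
\[
\Pr_{y\sim P_x}[u(x,y)\le\gamma]\le\frac{n}{|\R_{\OPT}|}\left(e^{\varepsilon(\gamma-\OPT(x))/2}+\frac{a}{(a-1)\,T[0]}\right)+\frac{s}{4p}.
\]
With \textbf{\textit{set0}}, the probability is zero if $\gamma\le\OPT(x)-l$.
\end{theorem}

\begin{proof}
We have $T[i+1]\le T[i]/a+1$ for all $i$. For $i<l-1$ this follows from the recursion, and for $i\ge l-1$ from $k\le a/(a-1)$. By induction, $T[i]\le a^{-i}T[0]+a/(a-1)$.

A candidate with utility at most $\gamma$ has index at least $\OPT(x)-\gamma$, hence weight at most $a^{\gamma-\OPT(x)}T[0]+a/(a-1)$. Sum over at most $n$ such candidates, divide by $s\ge|\R_{\OPT}|\,T[0]$, and apply Lemma~\ref{lem:bias}. With \textbf{\textit{set0}}, a candidate with index at least $l$ has an empty block and is never output.
\end{proof}

\begin{remark}\label{rem:utility}
In \cite[Theorem~5.4]{KF} the last condition is printed as $\gamma\le-l$, which is correct only after utilities are shifted to have maximum zero. For example, under $x^*$ every candidate has utility $-\mu$, so $\Pr[u(x^*,y)\le-l]=1$ whenever $\mu\ge l$.
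\end{remark}

\section{Conclusion}

The honest protocol, run on a constant database and conditioned on its output, is a simulator for $\VerExp$. The proof of Theorem~\ref{thm:main} uses nothing about the median except~\eqref{eq:flat}. It therefore applies to the same pipeline with any efficiently computable $F$ that does not call $H$, provided some public database gives every possible output inverse-polynomial probability.

\appendix
\section{Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:hide}
Fix a database $x$, a set $E\subseteq\F^m$, and an algorithm $A$ making at most $q$ oracle queries. For a random oracle $H$ and independent uniform $r,z\in\F^m$,
\[
\Bigl|\Pr\bigl[r\in E\text{ and }A^H(H(x,r))=1\bigr]-\Pr[r\in E]\,\Pr\bigl[A^H(z)=1\bigr]\Bigr|\le\frac{m(m+q)}{p}.
\]
\end{lemma}

\begin{proof}
When the $r_i$ are distinct, obtain $H'$ from $H$ by resetting its value at each $(x_i,r_i)$ to $z_i$. Given such an $r$, the pair $(H',z)$ is distributed as $(H,H(x,r))$.

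The run $A^H(z)$ is independent of $r$. Hence the product in the statement equals $\Pr[r\in E\text{ and }A^H(z)=1]$. By the same independence and a union bound, except with probability $(m^2+mq)/p$ the $r_i$ are distinct and none is the second coordinate of a query in that run. In this case the runs $A^{H'}(z)$ and $A^H(z)$ coincide.
\end{proof}

The next lemma refines the bound $s/(4p)$ from the proof of \cite[Lemma~C.2]{KF}.

\begin{lemma}\label{lem:bias}
Let $x$ have total weight $s$, let $Y\subseteq\R$, and put $Q=w_x(Y)/s$. Then
\[
|P_x(Y)-Q|\le\frac sp\,Q(1-Q)\le\frac{s}{4p}.
\]
\end{lemma}

\begin{proof}
Write $p=js+t$ with $0\le t<s$. Exactly $Qs$ values of $\rho$ give an output in $Y$; let $b$ of them be smaller than $t$. The sum of the coins is uniform on $[p]$, so $pP_x(Y)=jQs+b=pQ+(b-Qt)$. Since $b\le t$ and $b\le Qs$, we have $b-Qt\le b(1-Q)\le sQ(1-Q)$. This is the upper bound on $P_x(Y)$. Applying it to $\R\setminus Y$ gives the lower bound.
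\end{proof}

\end{document}
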